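\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\law}{law}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title[A Near Isometry for Log-Concave Distributions]{A Dimension-Free Near Isometry for Wasserstein Regression: Multivariate Log-Concave Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

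\allowdisplaybreaks

\begin{document}

\begin{abstract}
Regression between probability distributions is usually carried out after moving the distributions into a linear space. On the real line this can be done without changing Wasserstein distances, and for multivariate Gaussians Okano and Imaizumi use a map that they call nearly isometric. We show that a near isometry exists on the whole class of log-concave distributions, uniformly in the dimension. The map sends a distribution to its mean and to the covariance process of its stochastic localization. We prove that the Hilbert distance between the images of any two log-concave distributions on $\R^d$ lies between $1$ and $22$ times their $2$-Wasserstein distance, with no assumption on smoothness, support or conditioning. The logarithmic map of optimal transport behaves differently when $d\ge2$. At a Gaussian reference whose covariance has condition number $\kappa$, its distortion is exactly $\sqrt{1+\kappa}$ on Gaussian distributions and is infinite on log-concave distributions. As an application, we define a linear regression model between log-concave distributions. For a Hilbert--Schmidt coefficient, we give a dimension-free bound on its in-sample prediction error when only log-concave estimates of the distributions are observed.
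\end{abstract}

\maketitle

\section{Introduction}

In many data sets each unit of observation is a probability distribution, and the Wasserstein metric is a standard way of comparing such units \cite{PZ}. The resulting metric space has no linear structure. Most methods of regression therefore begin with a transformation into a Hilbert space, and their value depends on how well this transformation preserves distances.

For univariate distributions nothing is lost, because the logarithmic map of optimal transport is an isometry. This fact underlies the regression model of Chen, Lin and M\"uller \cite{CLM}. In higher dimensions it fails. Indeed, the Wasserstein space over $\R^3$ has no bi-Lipschitz embedding into any Hilbert space \cite{ANN}, so some restriction on the distributions is unavoidable.

Okano and Imaizumi \cite{OI} identify the loss of isometry as one of two main obstacles to multivariate distribution-on-distribution regression, and they respond by restricting attention to Gaussians. They transform a Gaussian into a vector and a symmetric matrix. They show that this preserves distances to the reference measure, and distances within a family whose covariances commute with each other and with that of the reference. Two questions remain. How close to an isometry is their map? And is a near isometry a privilege of a parametric family, or does one exist on a large nonparametric class?

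In this paper, we answer both questions. The main result concerns the class $\cL(\R^d)$ of all log-concave distributions, which contains the Gaussians, the uniform distributions on convex bodies, and all their products, convolutions and linear images. We consider an explicit map $\psi$ that transforms $\mu\in\cL(\R^d)$ into a vector and a random path of symmetric matrices. We prove that, for every $d$,
\begin{equation}\label{eq:intro}
d_W(\mu,\nu)\le\|\psi\mu-\psi\nu\|\le 22\,d_W(\mu,\nu),\qquad \mu,\nu\in\cL(\R^d),
\end{equation}
where the norm is that of a Hilbert space. The map comes from stochastic localization, and the first inequality is well known. The second inequality is our contribution.

The result has several consequences. (i) Least squares after the transformation is equivalent, up to a universal factor, to least squares in the Wasserstein metric on a nonparametric class in every dimension. (ii) No reference measure has to be chosen or estimated. By contrast, we show that for $d\ge2$ the map of \cite{OI} has distortion exactly $\sqrt{1+\kappa}$, where $\kappa$ is the condition number of the reference covariance, and that its natural extension to $\cL(\R^d)$ has infinite distortion. (iii) All log-concave distributions on $\R^d$ can be coupled at once so that every pair is coupled optimally up to a universal factor.

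The paper proceeds as follows. Section \ref{sec:background} recalls optimal transport and stochastic localization. Section \ref{sec:model} states the near isometry, defines the regression model, and compares $\psi$ with the logarithmic map. Section \ref{sec:erm} describes an estimator, and Section \ref{sec:error} bounds its in-sample prediction error. Section \ref{sec:conclusion} discusses what remains open. The proofs are in the Appendix.

\subsection{Related Studies}

Regression between univariate distributions is studied in \cite{CLM,GP22}. Multivariate models have been built from transport maps and potentials \cite{GP23,KZ}, and for Gaussian and nonparanormal families \cite{OI,PG}.

There is a large literature on the stability of the logarithmic map. For general targets the available estimates are of H\"older type \cite{DM}. For a uniform reference on a convex body and targets in a fixed compact set, the optimal exponent is $1/3$ according to the recent preprint \cite{OpenAI}; see also \cite{LM}. Lipschitz estimates hold when the optimal potential is smooth and strongly convex, with constants that depend on its Hessian bounds \cite{MBNW}. For Gaussians and an isotropic reference, the constant $\sqrt2$ follows from an inequality of Araki and Yamagami \cite{AY}; Theorem \ref{thm:gauss} extends it to every nonsingular Gaussian reference.

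Stochastic localization is due to Eldan \cite{Eldan}. We use the version of Lee and Vempala \cite{LV} and its description as a Gaussian observation model \cite{EM,KP}. Driving two such processes by one Brownian motion is a known way to bound Wasserstein distances from above \cite{EMZ,KL}. The closest work to ours is that of Alberts, Xu and Ye \cite{AXY}. They introduce the cost of this coupling as a metric for distribution data, study it on Gaussians, and show that it is topologically equivalent to $d_W$ for measures on a common compact set. Our distance $\|\psi\mu-\psi\nu\|$ is their metric with parameter $\alpha=0$. Mikulincer and Shenfeld \cite{MS} study the Lipschitz dependence of the closely related Brownian transport map on the Brownian path, whereas \eqref{eq:intro} concerns dependence on the distribution. Stability of a related deterministic flow, measured by relative Fisher information, is studied in \cite{CPZ}. We are not aware of an earlier bi-Lipschitz Hilbert embedding of $\cL(\R^d)$ for $d\ge2$, even with constants depending on $d$.

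\subsection{Notation}

We write $\Sym(d)$ for the symmetric $d\times d$ matrices, $I$ for the identity matrix, and $\preceq$ for the positive semidefinite order. The Euclidean norm is $|\cdot|$. For matrices, $\langle A,H\rangle=\tr(A^\top H)$, and $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ are the Frobenius and operator norms. The Jacobian of $f:\R^d\to\R^d$ is $(\nabla f)_{ij}=\partial_jf_i$, and $f\#\mu$ is the image of $\mu$ under $f$. The mean of $\mu$ is $m_\mu$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu;\R^d)$. The \emph{distortion} of an injective map between metric spaces is the product of its Lipschitz constant and that of its inverse.

\section{Background}\label{sec:background}

This section collects the known facts that we use. For optimal transport we refer to \cite{AGS,PZ,BJL}.

\subsection{Optimal Transport and the Logarithmic Map}

Let $\cW(\R^d)$ be the set of distributions on $\R^d$ with finite second moment. The Wasserstein distance is defined by
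\[
d_W^2(\mu,\nu)=\min\{\E|X-Y|^2: X\sim\mu,\ Y\sim\nu\}.
\]
If $\mu$ has a density, the unique minimizing coupling is $Y=T_\mu^\nu(X)$, where $T_\mu^\nu$ is the gradient of a convex function. Conversely, such a gradient is always optimal between a measure and its image. If both measures have densities, then $T_\nu^\mu\circ T_\mu^\nu=\mathrm{id}$ almost everywhere.

For a reference measure $\mu_\ast$ with a density, the logarithmic map is $\Log_{\mu_\ast}\mu=T_{\mu_\ast}^\mu-\mathrm{id}$. Two maps out of $\mu_\ast$ define a coupling, so
\begin{equation}\label{eq:loglower}
d_W(\mu,\nu)\le\|\Log_{\mu_\ast}\mu-\Log_{\mu_\ast}\nu\|_{\mu_\ast}.
\end{equation}

\subsection{The Gaussian Case}

Let $\cG(\R^d)$ be the set of Gaussian distributions, singular ones included. Suppose that $\mu_\ast=N(m_\ast,\Sigma_\ast)$ is nonsingular and $\mu_j=N(m_j,\Sigma_j)$. Then $T_{\mu_\ast}^{\mu_j}(x)=m_j+T_j(x-m_\ast)$, where $T_j$ is the unique positive semidefinite solution of $T_j\Sigma_\ast T_j=\Sigma_j$. Hence
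\begin{equation}\label{eq:loggauss}
\|\Log_{\mu_\ast}\mu_1-\Log_{\mu_\ast}\mu_2\|_{\mu_\ast}^2=|m_1-m_2|^2+\|(T_1-T_2)\Sigma_\ast^{1/2}\|_F^2.
\end{equation}
The map $\varphi_{\mu_\ast}$ of \cite{OI} records the coefficients of the affine function $\Log_{\mu_\ast}\mu$, and the squared distance between its values is \eqref{eq:loggauss}.

\subsection{Log-Concave Distributions and Stochastic Localization}

A distribution is \emph{log-concave} if, on the affine hull of its support, it has a density $e^{-V}$ with $V$ convex and possibly infinite. Point masses are included. The set $\cL(\R^d)$ of these distributions is closed under convolution, and its members have exponential tails.

For $\mu\in\cL(\R^d)$, let $a_\mu(t,\theta)$ and $\Gamma_\mu(t,\theta)=\nabla_\theta a_\mu(t,\theta)$ be the mean and the covariance of the probability measure proportional to
\[
\exp\big(\langle\theta,x\rangle-t|x|^2/2\big)\,\mu(dx).
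\]
The Brascamp--Lieb inequality \cite{BL} gives
\begin{equation}\label{eq:BL}
0\preceq\Gamma_\mu(t,\theta)\preceq t^{-1}I,\qquad t>0.
\end{equation}
Fix a standard Brownian motion $B$ in $\R^d$ with filtration $(\cF_t)$. The same $B$ is used for every $\mu$. The stochastic localization of $\mu$ is the solution of
\[
d\theta_t^\mu=a_\mu(t,\theta_t^\mu)\,dt+dB_t,\qquad\theta_0^\mu=0.
\]
The drift is Lipschitz in $\theta$ near $(0,0)$ because of the exponential tails, and for $t>0$ because of \eqref{eq:BL}. The equation thus has a unique strong solution. Write $a_t^\mu=a_\mu(t,\theta_t^\mu)$ and $\Gamma_t^\mu=\Gamma_\mu(t,\theta_t^\mu)$. We use two standard facts \cite{Eldan,LV,EM,KP}.
\begin{itemize}
\item[(S1)] We have $a_t^\mu=m_\mu+\int_0^t\Gamma_r^\mu\,dB_r$. As $t\to\infty$, this martingale converges in $L^2$ to a random vector $Z_\mu$ with law $\mu$.
\item[(S2)] The process $\theta_t^\mu-tZ_\mu$ is a standard Brownian motion independent of $Z_\mu$.
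\end{itemize}

\section{Model}\label{sec:model}

We first state the near isometry, then build a regression model on it, and finally compare it with the logarithmic map.

\subsection{Idea: Near Isometry between Log-Concave Distributions and a Space of Matrix Processes}

Let $\cH_d$ be the Hilbert space of pairs $(a,A)$, where $a\in\R^d$ and $A=(A_t)_{t\ge0}$ is a predictable $\Sym(d)$-valued process, with finite norm
\[
\|(a,A)\|^2=|a|^2+\E_B\int_0^\infty\|A_t\|_F^2\,dt.
\]
The expectation $\E_B$ is over the auxiliary Brownian motion only. Define $\psi:\cL(\R^d)\to\cH_d$ and $\xi:\cH_d\to\cW(\R^d)$ by
\[
\psi\mu=(m_\mu,\Gamma^\mu),\qquad \xi(a,A)=\law\Big(a+\int_0^\infty A_t\,dB_t\Big).
\]
By (S1) and the It\^o isometry,
\begin{equation}\label{eq:xi}
\xi\psi\mu=\mu,\qquad d_W(\xi u,\xi v)\le\|u-v\|\quad(u,v\in\cH_d),
\end{equation}
and $\|\psi\mu-\psi\nu\|^2=\E_B|Z_\mu-Z_\nu|^2$. Our main result is the following.

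\begin{thm}[Near Isometry]\label{thm:main}
For every $d\ge1$ and all $\mu,\nu\in\cL(\R^d)$,
\[
d_W(\mu,\nu)\le\|\psi\mu-\psi\nu\|\le22\,d_W(\mu,\nu).
\]
\end{thm}

One cannot prove this by bounding the derivative of $\psi$ along geodesics, because a Wasserstein geodesic between log-concave distributions may leave $\cL(\R^d)$ \cite{SW}. We instead add Gaussian noise of variance $s$ to both distributions and follow their squared distance $\omega(s)$, which decreases from $d_W^2(\mu,\nu)$. Convexity bounds $\|\psi\mu-\psi\nu\|$ in terms of the derivatives of the optimal displacements at all noise levels. The key step shows that a large derivative at level $s$ can be used to build a cheaper coupling at a higher level. Each level can therefore be charged to a decrease of $\omega$, and the total decrease is at most $d_W^2(\mu,\nu)$.

The theorem transfers properties of Hilbert spaces to log-concave distributions.

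\begin{cor}\label{cor:main}
The following statements hold in all dimensions.
\begin{itemize}
\item[(i)] There are random vectors $Z_\mu\sim\mu$, $\mu\in\cL(\R^d)$, on one probability space such that $(\E|Z_\mu-Z_\nu|^2)^{1/2}\le22\,d_W(\mu,\nu)$ for all pairs.
\item[(ii)] Any $n\ge2$ elements of $(\cL(\R^d),d_W)$ embed with distortion at most $44$ into a Euclidean space of dimension at most $C\log n$, where $C$ is universal.
\item[(iii)] Any $L$-Lipschitz map from a subset of $\cL(\R^{d_1})$ into $\cL(\R^{d_2})$ extends to a $22^2L$-Lipschitz map from $\cL(\R^{d_1})$ into $\cW(\R^{d_2})$.
\end{itemize}
\end{cor}

We have not tried to optimize the constant $22$. For a Gaussian, the path $\Gamma_t=\Sigma(I+t\Sigma)^{-1}$ is deterministic and the best constant can be found.

\begin{prp}\label{prp:gauss}
Let $d\ge2$. The distortion of $\psi$ on $\cG(\R^d)$ is $\sqrt2$, and no map from $\cG(\R^d)$ into a Hilbert space has smaller distortion.
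\end{prp}

The lower bound is the known one for the quotient $\R^2/\{\pm1\}$; see \cite{CIM}.

\subsection{Regression Model}

Consider a predictor $\nu_1\in\cL(\R^{d_1})$ and a response $\nu_2\in\cL(\R^{d_2})$, and put $\sX=\psi\nu_1$ and $\sY=\psi\nu_2$. Following the scheme of \cite{CLM,OI}, we assume a linear model between the transformed objects:
\begin{equation}\label{eq:model}
\sY=b_0+\mathbb{B}_0\sX+\varepsilon,\qquad\E[\varepsilon\mid\sX]=0.
\end{equation}
Here $b_0\in\cH_{d_2}$, and $\mathbb{B}_0:\cH_{d_1}\to\cH_{d_2}$ is a Hilbert--Schmidt operator. The regression map is
\[
F_0(\nu_1)=\xi(b_0+\mathbb{B}_0\psi\nu_1).
\]
Since $\xi$ is defined on all of $\cH_{d_2}$, every coefficient produces a distribution, although not necessarily a log-concave one. No range condition or boundary projection is needed.

Theorem \ref{thm:main} justifies the least squares criterion whether or not \eqref{eq:model} holds. For every measurable prediction rule $F$ with log-concave values,
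\[
\E\,d_W^2(F(\nu_1),\nu_2)\le\E\|\psi F(\nu_1)-\sY\|^2\le22^2\,\E\,d_W^2(F(\nu_1),\nu_2).
\]

\subsection{Comparison with the Logarithmic Map}

The next result determines how nearly isometric the map of \cite{OI} is.

\begin{thm}[Logarithmic Map on Gaussians]\label{thm:gauss}
Let $d\ge2$, let $\mu_\ast=N(m_\ast,\Sigma_\ast)$ be nonsingular, and let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma_\ast$. For all $\mu_1,\mu_2\in\cG(\R^d)$,
\[
d_W(\mu_1,\mu_2)\le\|\Log_{\mu_\ast}\mu_1-\Log_{\mu_\ast}\mu_2\|_{\mu_\ast}\le\sqrt{1+\kappa}\;d_W(\mu_1,\mu_2).
\]
Both constants are the best possible.
\end{thm}

In \cite{OI} the reference is the Fr\'echet mean of the data. The worst-case distortion is thus large when the variables have very different scales or are strongly correlated. Outside the Gaussian family, even an isotropic reference does not help.

\begin{prp}\label{prp:fail}
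Let $d\ge2$ and let $\mu_\ast$ be any nonsingular Gaussian distribution. Then $\Log_{\mu_\ast}$ is not Lipschitz on $\cL(\R^d)$.
\end{prp}

\section{Empirical Risk Minimization}\label{sec:erm}

Suppose that the pairs $(\nu_{1i},\nu_{2i})$, $i=1,\dots,n$, are available only through log-concave proxies $\hat\nu_{ji}$, for example log-concave density estimates computed from samples. Direct observation is the case $\hat\nu_{ji}=\nu_{ji}$. Put $\hat\sX_i=\psi\hat\nu_{1i}$ and $\hat\sY_i=\psi\hat\nu_{2i}$. For $\lambda>0$, we minimize
\[
\frac1n\sum_{i=1}^n\|\hat\sY_i-b-\mathbb{B}\hat\sX_i\|^2+\lambda\|\mathbb{B}\|_{\mathrm{HS}}^2
\]
over $b$ and $\mathbb{B}$. Let $\mathbf K$ be the Gram matrix of the centered vectors $\hat\sX_i-n^{-1}\sum_j\hat\sX_j$, and let
\[
\mathbf S=n^{-1}\mathbf 1\mathbf 1^\top+\mathbf K(\mathbf K+n\lambda I)^{-1}.
\]
By the usual formula for ridge regression, the fitted distributions are
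\[
\nu_{2i}^{\mathrm{fit}}=\xi\Big(\sum_j\mathbf S_{ij}\hat\sY_j\Big)=\law\Big(\sum_j\mathbf S_{ij}Z_{\hat\nu_{2j}}\Big),
\]
where the law is taken over $B$. Since $\langle\psi\mu,\psi\nu\rangle=\E_B\langle Z_\mu,Z_\nu\rangle$, both $\mathbf K$ and the fits can be approximated by simulating the localization processes with common Brownian paths. No optimal transport problem has to be solved.

\section{Analysis of In-Sample Prediction Error}\label{sec:error}

As in \cite{OI}, we treat the predictors as fixed and study the in-sample error
\[
\mathcal R_n^2=\frac1n\sum_{i=1}^nd_W^2\big(\nu_{2i}^{\mathrm{fit}},F_0(\nu_{1i})\big).
\]
Theorem \ref{thm:main} lets us measure the noise, the spread of the design and the errors of the proxies in the Wasserstein metric itself.

\begin{thm}[Prediction Error]\label{thm:pred}
Let $\nu_{1i}\in\cL(\R^{d_1})$ be fixed, and let $\nu_{2i}\in\cL(\R^{d_2})$ be independent and follow \eqref{eq:model} with $\|\mathbb{B}_0\|_{\mathrm{HS}}\le\beta$. Assume that
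\[
\inf_{\mu\in\cL(\R^{d_1})}\frac1n\sum_{i=1}^nd_W^2(\nu_{1i},\mu)\le\tau^2,\qquad
\max_i\inf_{\mu\in\cL(\R^{d_2})}\E\,d_W^2(\nu_{2i},\mu)\le\sigma^2.
\]
Assume also that the proxies are log-concave, that $n^{-1}\sum_i\E\,d_W^2(\hat\nu_{ji},\nu_{ji})\le\delta_j^2$ for $j=1,2$, and that $(\hat\nu_{1i})_i$ is independent of $(\nu_{2i})_i$. Then
\[
(\E\mathcal R_n^2)^{1/2}\le\frac{\beta\sqrt\lambda}{2}+22(\beta\delta_1+\delta_2)+\frac{22\,\sigma}{\sqrt n}\,(\E\tr\mathbf S^2)^{1/2},
\]
and $(\E\tr\mathbf S^2)^{1/2}\le1+11(\tau+\delta_1)/\sqrt\lambda$.
\end{thm}

For bounded $\beta,\sigma,\tau$, the choice $\lambda=n^{-1/2}$ gives an error of order $n^{-1/4}+\delta_1+\delta_2$, with constants that do not depend on $d_1$ or $d_2$. If $\mathbf K$ has rank at most $k$, then $\tr\mathbf S^2\le k+1$, and $\lambda=1/n$ gives the order $\sqrt{(k+1)/n}+\delta_1+\delta_2$. The dimensions may still enter through $\beta,\sigma,\tau$ and through the accuracy with which the individual distributions can be estimated.

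\section{Conclusion}\label{sec:conclusion}

We have shown that log-concave distributions, under the Wasserstein metric, embed into a Hilbert space with distortion bounded independently of the dimension. The strategy of reducing multivariate distribution-on-distribution regression to linear regression through a near isometry therefore extends well beyond Gaussians, once the logarithmic map is replaced by stochastic localization.

Three points remain. The best universal constant in Theorem \ref{thm:main} lies between $\sqrt2$ and $22$. Our proof uses the log-concavity of both distributions, and we do not know whether one of them may be arbitrary; this would allow empirical measures as proxies. Finally, \eqref{eq:model} is a different modelling assumption from that of \cite{OI} even for Gaussian data, and we have not compared the two numerically.

\appendix

\section{Proof of Theorem \ref{thm:main}}

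The lower bound follows from \eqref{eq:xi}. For the upper bound, fix $\mu,\nu\in\cL(\R^d)$ and put
\[
e(t)=\E\|\Gamma_t^\nu-\Gamma_t^\mu\|_F^2,\qquad D^2=\int_0^\infty e(t)\,dt.
\]
By (S1), $D$ is finite. Since $\|\psi\mu-\psi\nu\|^2=|m_\mu-m_\nu|^2+D^2$ and $|m_\mu-m_\nu|\le d_W(\mu,\nu)$, it suffices to prove
\begin{equation}\label{eq:goal}
D^2\le468\,d_W^2(\mu,\nu).
\end{equation}

\subsection{Decomposition over Noise Levels}

For $s>0$, let $\mu_s=\mu*N(0,sI)$ and $\nu_s=\nu*N(0,sI)$. Write their densities as $e^{-V_s}$ and $e^{-U_s}$, and put
\[
\omega(s)=d_W^2(\mu_s,\nu_s).
\]
Adding the same noise to both members of a coupling shows that $\omega$ is nonincreasing and at most $d_W^2(\mu,\nu)$. Hence, for $c\ge1$,
\begin{equation}\label{eq:frullani}
\int_0^\infty\frac{\omega(s)-\omega(cs)}{s}\,ds=\big(\omega(0+)-\omega(\infty)\big)\log c\le d_W^2(\mu,\nu)\log c.
\end{equation}

Define $X_s=s\theta^\mu_{1/s}$ and $Y_s=s\theta^\nu_{1/s}$, with $X_0=Z_\mu$ and $Y_0=Z_\nu$. By (S2) and time inversion, $(Y_s-Y_0)_{s\ge0}$ is a standard Brownian motion independent of $Y_0$, and likewise for $X$. In particular $X_s\sim\mu_s$ and $Y_s\sim\nu_s$. Differentiating the density of $\mu_s$ gives
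\begin{equation}\label{eq:tweedie}
s\nabla V_s(x)=x-a_\mu(1/s,x/s),\qquad s\nabla^2V_s(x)=I-s^{-1}\Gamma_\mu(1/s,x/s).
\end{equation}
By \eqref{eq:BL}, $V_s$ is convex and has a Lipschitz gradient. The same holds for $U_s$.

Set
\[
M_t=t(\Gamma_t^\nu-\Gamma_t^\mu),\qquad\Delta_s=\nabla V_s(X_s)-\nabla U_s(Y_s),\qquad R(s)=\E\langle Y_s-X_s,\Delta_s\rangle.
\]
By \eqref{eq:BL} and a change of variables,
\begin{equation}\label{eq:M}
\|M_t\|_{\op}\le1,\qquad\int_0^\infty\E\|M_{1/q}\|_F^2\,dq=D^2.
\end{equation}

\begin{lem}\label{lem:identity}
We have $\Delta_s=\int_0^{1/s}M_t\,dB_t$ and $D^2=2\int_0^\infty R(s)\,ds$.
\end{lem}

\begin{proof}
Let $w_t=a_t^\nu-a_t^\mu$. The two localizations share their Brownian motion, so $\theta_t^\nu-\theta_t^\mu=\int_0^tw_r\,dr$. For $t=1/s$, equation \eqref{eq:tweedie}, integration by parts and (S1) give
\[
\Delta_s=tw_t-\int_0^tw_r\,dr=\int_0^tr\,dw_r=\int_0^tM_r\,dB_r.
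\]
Equation \eqref{eq:tweedie} also gives $Y_s-X_s=w_{1/s}-s\Delta_s$. By the It\^o isometry,
\[
R(s)=\int_0^{1/s}(t-st^2)\,e(t)\,dt.
\]
The integrand is nonnegative and $\int_0^{1/t}(t-st^2)\,ds=1/2$, so Tonelli's theorem proves the claim.
\end{proof}

The pair $(X_s,Y_s)$ need not be an optimal coupling. The next lemma uses convexity to replace $Y_s-X_s$ by the optimal displacements
\[
f_s=\mathrm{id}-T_{\nu_s}^{\mu_s},\qquad g_s=\mathrm{id}-T_{\mu_s}^{\nu_s}.
\]

\begin{lem}\label{lem:convex}
For every $s>0$, we have $R(s)\le\E\langle f_s(Y_s),\Delta_s\rangle-\E\langle g_s(X_s),\Delta_s\rangle$.
\end{lem}

\begin{proof}
We drop the index $s$. The vector $X'=Y-f(Y)$ has the same law as $X$. By convexity,
\[
\E\langle X'-X,\nabla V(X)\rangle\le\E V(X')-\E V(X)=0.
\]
All terms are integrable because $\nabla V$ is Lipschitz. It follows that
\[
\E\langle Y-X,\nabla V(X)\rangle\le\E\langle f(Y),\nabla V(X)\rangle=\E\langle f(Y),\Delta\rangle+\E\langle f(Y),\nabla U(Y)\rangle.
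\]
Exchanging the two distributions gives
\[
\E\langle X-Y,\nabla U(Y)\rangle\le-\E\langle g(X),\Delta\rangle+\E\langle g(X),\nabla V(X)\rangle.
\]
The two left sides add up to $R$. Since $X'\sim X$ and $g(X')=X'-Y$, the last terms on the two right sides add up to
\[
J=\E\langle Y-X',\nabla U(Y)-\nabla V(X')\rangle.
\]

It remains to show $J\le0$. This is a standard consequence of the displacement convexity of entropy \cite{AGS}, and it also has a short direct proof. Start the diffusions
\[
dY^r=-\nabla U(Y^r)\,dr+\sqrt2\,dB'_r,\qquad dX^r=-\nabla V(X^r)\,dr+\sqrt2\,dB'_r
\]
at $(Y,X')$, with one new independent Brownian motion $B'$. Each diffusion is stationary and the initial coupling is optimal. Thus $\E|Y^r-X^r|^2$ is minimal at $r=0$. Its right derivative there is $-2J$, so $J\le0$.
\end{proof}

\subsection{Charging the Derivative to a Decrease of the Distance}

The derivative of $\omega$ is known to control the Jacobian of the optimal map \cite{BGG}, but it sees large eigenvalues only to the first power. That is too weak for our purpose. We use finite increments of $\omega$ instead.

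For $h>0$ and a $d\times d$ matrix $A$, define
\[
\Lambda_h(A)=\max\big\{\langle A,H\rangle-\|H\|_F^2:\ H\in\R^{d\times d},\ \|H\|_{\op}\le h\big\}.
\]
This function is nonnegative, convex and Lipschitz. The maximizer is the projection of $A/2$ onto a closed convex set, so it depends continuously on $A$. Moreover,
\begin{align}
\Lambda_h(A\Phi)&\le\Lambda_h(A)&&\text{if }\|\Phi\|_{\op}\le1,\label{eq:ideal}\\
\langle A,M\rangle&\le h^{-1}\Lambda_h(A)+h\|M\|_F^2&&\text{if }\|M\|_{\op}\le1.\label{eq:young}
\end{align}
For \eqref{eq:ideal}, note that $\langle A\Phi,H\rangle=\langle A,H\Phi^\top\rangle$ and that multiplication by $\Phi^\top$ increases neither norm. For \eqref{eq:young}, take $H=hM$.

Fix $0<s<q$ and put $\alpha=1-s/q$ and $\zeta^2=\alpha s$. The Brownian bridge decomposition reads
\[
Y_s=\bar Y+\zeta G,\qquad\bar Y=\alpha Y_0+(1-\alpha)Y_q,
\]
where $G\sim N(0,I)$ is independent of $(Y_0,Y_q)$. For $f\in L^2(\nu_s;\R^d)$, define
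\[
K_f=\zeta^{-1}\,\E\big[f(Y_s)G^\top\,\big|\,Y_0,Y_q\big],\qquad Q_{s,q}f(y)=\E[f(Y_s)\mid Y_q=y].
\]
The conditional density of $Y_s$ given $Y_q=y$ is proportional to $\exp\{-U_s(x)-|x-y|^2/(2(q-s))\}$. Hence $Q_{s,q}f(y)$ is smooth in $(q,y)$, and
\begin{equation}\label{eq:gradQ}
\nabla Q_{s,q}f(y)=(q-s)^{-1}\Cov\big(f(Y_s),Y_s\,\big|\,Y_q=y\big).
\end{equation}

\begin{lem}\label{lem:coupling}
For the optimal displacement $f=f_s$ and every $h>0$,
\[
\E\Lambda_h(K_f)\le\frac{\omega(s)-\omega\big(s+(2+h)^2\zeta^2\big)}{2\zeta^2}.
\]
\end{lem}

\begin{proof}
Let $H$ be the maximizer in the definition of $\Lambda_h(K_f)$. It is a function of $(Y_0,Y_q)$. Put $\ell=2+h$. The matrix $H+H^\top-HH^\top$ has operator norm at most $\ell h\le\ell^2$, so we may define the positive semidefinite matrix
\[
C=(\ell^2I+H+H^\top-HH^\top)^{1/2}.
\]
It satisfies
\begin{equation}\label{eq:C}
(I-H)(I-H)^\top+C^2=(1+\ell^2)I,\qquad
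\|C-\ell I\|_F\le\frac{\|C^2-\ell^2I\|_F}{\ell}\le\|H\|_F.
\end{equation}
Take a new independent vector $G'\sim N(0,I)$ and set
\[
\tilde Y=\bar Y+\zeta(I-H)G+\zeta CG',\qquad\tilde X=Y_s-f(Y_s)+\zeta\ell G'.
\]
Let $s'=s+\ell^2\zeta^2$. Since $Y_s-f(Y_s)\sim\mu_s$, we have $\tilde X\sim\mu_{s'}$. Given $(Y_0,Y_q)$, the vector $\tilde Y$ has law $N(\bar Y,\zeta^2(1+\ell^2)I)$ by \eqref{eq:C}. This is also the conditional law of $Y_s+\zeta\ell G'$, so $\tilde Y\sim\nu_{s'}$.

The difference of the two vectors is
\[
\tilde Y-\tilde X=f(Y_s)-\zeta HG+\zeta(C-\ell I)G'.
\]
The last term is orthogonal in $L^2$ to the others. Also $\E|f(Y_s)|^2=\omega(s)$ and $\E\langle f(Y_s),HG\rangle=\zeta\,\E\langle K_f,H\rangle$. Therefore
\begin{align*}
\omega(s')&\le\omega(s)-2\zeta^2\,\E\langle K_f,H\rangle+\zeta^2\,\E\|H\|_F^2+\zeta^2\,\E\|C-\ell I\|_F^2\\
&\le\omega(s)-2\zeta^2\,\E\big[\langle K_f,H\rangle-\|H\|_F^2\big].
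\end{align*}
The last expectation is $\E\Lambda_h(K_f)$.
\end{proof}

The next lemma passes from $K_f$ to the Jacobian of $Q_{s,q}f$. It uses two known results. The first is Caffarelli's theorem \cite{Caf,FGP}: a probability measure with a log-concave density with respect to $N(y,qI)$ is the image of $N(0,I)$ under a $\sqrt q$-Lipschitz map. If the measure lives on an affine subspace, we apply the theorem there and compose with an orthogonal projection. The second is the Gaussian covariance identity \cite{BGH}: for Lipschitz maps $F_1,F_2$ and independent $Z,Z'\sim N(0,I)$,
\begin{equation}\label{eq:cov}
\Cov\big(F_1(Z),F_2(Z)\big)=\int_0^1\E\big[\nabla F_1(Z)\,\nabla F_2(rZ+\sqrt{1-r^2}\,Z')^\top\big]\,dr.
\end{equation}
Combining the two is a familiar way of producing a bounded Stein kernel; compare \cite{Cha,MS}.

\begin{lem}\label{lem:contract}
For every $f\in L^2(\nu_s;\R^d)$ and $h>0$, we have $\E\Lambda_h(\nabla Q_{s,q}f(Y_q))\le\E\Lambda_h(K_f)$.
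\end{lem}

\begin{proof}
By \eqref{eq:gradQ} and the Cauchy--Schwarz inequality, the maps $f\mapsto\nabla Q_{s,q}f(Y_q)$ and $f\mapsto K_f$ are continuous from $L^2(\nu_s)$ to $L^1$. Since $\Lambda_h$ is Lipschitz, we may assume that $f$ is smooth with compact support. Put $\bar f(x)=\E f(x+\zeta G)$. Gaussian integration by parts gives $K_f=\nabla\bar f(\bar Y)$.

Fix $y$, and take all expectations conditionally on $Y_q=y$. The conditional law of $Y_0$ is proportional to $e^{-|x-y|^2/(2q)}\nu(dx)$, and
\[
Q_{s,q}f(y)=\E\bar f\big(\alpha Y_0+(1-\alpha)y\big).
\]
Differentiating both the integrand and the conditional law yields
\[
\nabla Q_{s,q}f(y)=(1-\alpha)\,\E\nabla\bar f(\bar Y)+q^{-1}\Cov\big(\bar f(\bar Y),Y_0\big).
\]
Because $\nu$ is log-concave, we can realize $Y_0=S(Z)$ with a $\sqrt q$-Lipschitz map $S$. By \eqref{eq:cov}, the last term equals $\alpha\,\E[\nabla\bar f(\bar Y)\Phi]$, where
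\[
\Phi=q^{-1}\int_0^1\nabla S(Z)\,\nabla S(rZ+\sqrt{1-r^2}\,Z')^\top dr,\qquad\|\Phi\|_{\op}\le1.
\]
Thus $\nabla Q_{s,q}f(y)=\E[\nabla\bar f(\bar Y)\{(1-\alpha)I+\alpha\Phi\}]$. Jensen's inequality and \eqref{eq:ideal} give
\[
\Lambda_h\big(\nabla Q_{s,q}f(y)\big)\le\E[\Lambda_h(K_f)\mid Y_q=y].
\]
Integrating over $y$ completes the proof.
\end{proof}

\subsection{Summing over Noise Levels}

\begin{proof}[Proof of \eqref{eq:goal}]
Fix $s>0$. By the Markov property of $\theta^\nu$, for $0<t<1/s$,
\[
\E[f_s(Y_s)\mid\cF_t]=Q_{s,1/t}f_s(\theta_t^\nu/t).
\]
This is a square-integrable martingale. By It\^o's formula, the integrand in its Brownian representation is $t^{-1}\nabla Q_{s,1/t}f_s(Y_{1/t})$. Lemma \ref{lem:identity}, the It\^o isometry and the substitution $t=1/(\rho s)$ give
\[
\E\langle f_s(Y_s),\Delta_s\rangle=\int_1^\infty\E\big\langle\nabla Q_{s,\rho s}f_s(Y_{\rho s}),\,M_{1/(\rho s)}\big\rangle\,\frac{d\rho}{\rho}.
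\]
For $\rho>1$, put
\[
h_\rho=\frac{\sqrt\rho}{16},\qquad\alpha_\rho=1-\frac1\rho,\qquad c_\rho=1+\alpha_\rho(2+h_\rho)^2.
\]
We apply \eqref{eq:young}, which is allowed by \eqref{eq:M}, and then Lemmas \ref{lem:contract} and \ref{lem:coupling} with $q=\rho s$. This gives
\[
\E\langle f_s(Y_s),\Delta_s\rangle\le\int_1^\infty\bigg\{\frac{\omega(s)-\omega(c_\rho s)}{2h_\rho\alpha_\rho s}+h_\rho\,\E\|M_{1/(\rho s)}\|_F^2\bigg\}\frac{d\rho}{\rho}.
\]
Exchanging $\mu$ and $\nu$ gives the same bound for $-\E\langle g_s(X_s),\Delta_s\rangle$. By Lemma \ref{lem:convex}, $R(s)$ is at most twice the right side.

The integrand is nonnegative, so we may integrate over $s$ first. Lemma \ref{lem:identity}, \eqref{eq:frullani} and \eqref{eq:M} yield
\begin{align*}
\frac{D^2}{2}&\le\int_1^\infty\bigg\{\frac{d_W^2(\mu,\nu)\log c_\rho}{h_\rho\alpha_\rho}+\frac{2h_\rho D^2}{\rho}\bigg\}\frac{d\rho}{\rho}
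=32\,C_0\,d_W^2(\mu,\nu)+\frac{D^2}{4},
\end{align*}
where, after the substitution $x=\rho^{-1/2}$,
\[
C_0=\int_0^1\frac{1}{1-x^2}\log\bigg(1+(1-x^2)\Big(2+\frac1{16x}\Big)^2\bigg)dx.
\]
Since $D$ is finite, we obtain $D^2\le128\,C_0\,d_W^2(\mu,\nu)$.

It remains to bound $C_0$. On $[1/2,1]$ the integrand is at most $(17/8)^2$, so this interval contributes less than $2.26$. On $(0,1/2]$ the integrand is at most $\frac43\{\log5+2\log(1+\frac1{32x})\}$, so this interval contributes at most
\[
\frac43\Big(\frac12\log5+\log\frac{17}{16}+\frac1{16}\log17\Big)<1.395.
\]
Hence $128\,C_0<128\times3.655<468$. This proves \eqref{eq:goal} and Theorem \ref{thm:main}.
\end{proof}

\section{Remaining Proofs}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Statement (i) restates the upper bound of Theorem \ref{thm:main}. For (ii), compose $\psi$ with a Johnson--Lindenstrauss map of distortion $2$ \cite{JL}. For (iii), let $F$ be the given map. Then $\psi\circ F\circ\psi^{-1}$ is $22L$-Lipschitz on a subset of $\cH_{d_1}$. By Kirszbraun's theorem it has a $22L$-Lipschitz extension $\tilde F:\cH_{d_1}\to\cH_{d_2}$, and $\xi\circ\tilde F\circ\psi$ is the required map.
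\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:gauss}]
The means contribute equally to both squared distances, so we consider centered Gaussians. Along a geodesic of nonsingular covariances, use an eigenbasis of the current $\Sigma$, with eigenvalues $\lambda_i$. The squared Wasserstein speed is $\sum_{i,j}\dot\Sigma_{ij}^2/(2(\lambda_i+\lambda_j))$; see \cite{BJL}. Since $\dot\Gamma_t=(I+t\Sigma)^{-1}\dot\Sigma(I+t\Sigma)^{-1}$, the squared speed of the image is
\[
\sum_{i,j}\int_0^\infty\frac{\dot\Sigma_{ij}^2\,dt}{(1+t\lambda_i)^2(1+t\lambda_j)^2}
\le\sum_{i,j}\int_0^\infty\frac{\dot\Sigma_{ij}^2\,dt}{(1+t(\lambda_i+\lambda_j))^2}
=\sum_{i,j}\frac{\dot\Sigma_{ij}^2}{\lambda_i+\lambda_j}.
\]
So $\psi$ is $\sqrt2$-Lipschitz on nonsingular Gaussians, and by continuity on $\cG(\R^d)$.

For the lower bound, let $x_u=(\cos u,\sin u,0,\dots,0)^\top$ and $\gamma_u=N(0,x_ux_u^\top)$. This curve is $\pi$-periodic and $1$-Lipschitz, and $d_W(\gamma_u,\gamma_{u+\pi/2})=\sqrt2$. Let $\phi(u)$ be its image under a noncontracting $L$-Lipschitz map into a Hilbert space. The Fourier expansion of $\phi$ gives
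\[
2\pi\le\int_0^\pi\|\phi(u+\pi/2)-\phi(u)\|^2du\le\int_0^\pi\|\phi'(u)\|^2du\le\pi L^2.
\]
Hence $L\ge\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
The lower bound is \eqref{eq:loglower}, and translations attain it. For the upper bound, by \eqref{eq:loggauss} and continuity we may assume that $\mu_1,\mu_2$ are centered and nonsingular. The matrices $T_j\Sigma_\ast^{1/2}$ do not change when $\Sigma_\ast$ is multiplied by a positive scalar. After a rotation, we may thus assume that $\Sigma_\ast^{-1}=\mathrm{diag}(w_1,\dots,w_d)$ with $1\le w_i\le\kappa$. Put $C=\Sigma_\ast^{1/2}$ and
\[
\|A\|_w^2=\|C^{-1}A\|_F^2=\sum_{i,j}w_iA_{ij}^2.
\]

\emph{A matrix inequality.} We claim that every matrix $A$ satisfies
\begin{equation}\label{eq:matrix}
\|A\|_w^2\le(1+\kappa)\min_{Q\in\Sym(d)}\|A-Q\|_w^2+\kappa\tr(A^2).
\end{equation}
The minimum equals $\sum_{i<j}\frac{w_iw_j}{w_i+w_j}(A_{ij}-A_{ji})^2$. Subtract the left side of \eqref{eq:matrix} from the right side. Each diagonal entry contributes $(\kappa-w_i)A_{ii}^2\ge0$. With $c=(1+\kappa)w_iw_j/(w_i+w_j)$, each pair $i<j$ contributes
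\[
(c-w_i)A_{ij}^2+(c-w_j)A_{ji}^2-2(c-\kappa)A_{ij}A_{ji}.
\]
We have $c\ge\max\{w_i,w_j\}$, and the determinant of this quadratic form is
\[
\kappa(2c-\kappa-w_iw_j)=\frac{\kappa w_iw_j}{w_i+w_j}\bigg\{\frac{(w_i-1)(\kappa-w_i)}{w_i}+\frac{(w_j-1)(\kappa-w_j)}{w_j}\bigg\}\ge0.
\]
This proves \eqref{eq:matrix}.

Let $P$ be positive definite and $\Omega$ skew-symmetric. Then $\tr((P\Omega)^2)=-\|P^{1/2}\Omega P^{1/2}\|_F^2\le0$. By \eqref{eq:matrix}, the angle between $P\Omega$ and any symmetric matrix, measured in $\|\cdot\|_w$, has sine at least $(1+\kappa)^{-1/2}$. Consequently,
\begin{equation}\label{eq:angle}
\|Q\|_w\le\sqrt{1+\kappa}\,\|Q-P\Omega\|_w,\qquad Q\in\Sym(d).
\end{equation}

\emph{The upper bound.} Let $T_{12}$ be the optimal matrix from $\mu_1$ to $\mu_2$, and let $L_u=((1-u)I+uT_{12})\Sigma_1^{1/2}$ for $0\le u\le1$. These matrices are invertible, and $\|\dot L_u\|_F=d_W(\mu_1,\mu_2)$. Let $T(u)$ be the optimal matrix from $\mu_\ast$ to $N(0,L_uL_u^\top)$. Then $T(u)C=L_uO_u$ for a smooth curve of orthogonal matrices $O_u$. Differentiating gives
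\[
\dot TC=\dot LO+TC\Omega,\qquad\Omega=O^\top\dot O.
\]
Apply \eqref{eq:angle} with $Q=C\dot TC$ and $P=CTC$. It yields $\|\dot TC\|_F\le\sqrt{1+\kappa}\,\|\dot L\|_F$. Integrating over $u$ proves the upper bound.

\emph{Sharpness.} Let $e_1,e_2$ be orthonormal eigenvectors of $\Sigma_\ast$ for its smallest and largest eigenvalues, and let $x_u=e_1\cos u+e_2\sin u$. The optimal matrix from $\mu_\ast$ to $N(0,x_ux_u^\top)$ is $T(u)=x_ux_u^\top/|Cx_u|$. Hence
\[
T(u)C=e_1e_1^\top+u\,(e_2e_1^\top+\sqrt\kappa\,e_1e_2^\top)+O(u^2).
\]
The Wasserstein distance between $N(0,x_ux_u^\top)$ and $N(0,e_1e_1^\top)$ is at most $|u|$. Letting $u\to0$ shows that $\sqrt{1+\kappa}$ cannot be improved.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:fail}]
Let $p$ be the density of $\mu_\ast$ and fix $0<\epsilon<1$. Put $T=\mathrm{diag}(1,\epsilon^2,1,\dots,1)$, $v=e_1+\epsilon e_2$ and $J=e_2e_1^\top-e_1e_2^\top$, where $e_1,e_2$ are the first two coordinate vectors. Take a nonzero $\chi\in C_c^\infty(\R^d)$ and define
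\[
u_k(x)=k^{-1}\chi(x)\sin(k\langle v,x\rangle),\qquad z_k=-(\epsilon p)^{-1}J\nabla(pu_k).
\]
The field $z_k$ is smooth with compact support, and $\mathrm{div}(pz_k)=0$. Its flow $\Phi_\delta$ therefore preserves $\mu_\ast$.

Fix $k$ and let $\mu_\delta=(T+\delta\nabla u_k)\#\mu_\ast$. For small $\delta$, the map $T+\delta\nabla u_k$ is the gradient of a strongly convex function. The log-density of $\mu_\delta$ differs from that of the nonsingular Gaussian $\mu_0$ by a compactly supported function of $C^2$ norm $O(\delta)$. Thus $\mu_\delta$ is log-concave for small $\delta>0$, and
\[
\|\Log_{\mu_\ast}\mu_\delta-\Log_{\mu_\ast}\mu_0\|_{\mu_\ast}=\delta\|\nabla u_k\|_{\mu_\ast}.
\]
On the other hand, $(T\Phi_\delta)\#\mu_\ast=\mu_0$, so
\[
d_W(\mu_\delta,\mu_0)\le\|T+\delta\nabla u_k-T\Phi_\delta\|_{\mu_\ast}=\delta\|\nabla u_k-Tz_k\|_{\mu_\ast}+o(\delta).
\]
As $k\to\infty$, uniformly in $x$,
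\begin{align*}
\nabla u_k&=\chi(x)\cos(k\langle v,x\rangle)\,v+O(1/k),\\
\nabla u_k-Tz_k&=\chi(x)\cos(k\langle v,x\rangle)\,2\epsilon e_2+O(1/k).
\end{align*}
The integral of $\chi^2\cos^2(k\langle v,\cdot\rangle)$ against $\mu_\ast$ has a positive limit. The Lipschitz constant of $\Log_{\mu_\ast}$ on $\cL(\R^d)$ is therefore at least $1/(2\epsilon)$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pred}]
For $u\in\cH_{d_2}^n$, write $\|u\|_n^2=n^{-1}\sum_i\|u_i\|^2$. Let $g_i=b_0+\mathbb{B}_0\sX_i$ and $\hat g_i=b_0+\mathbb{B}_0\hat\sX_i$. By \eqref{eq:xi}, $\mathcal R_n\le\|\mathbf S\hat\sY-g\|_n$. We decompose
\[
\mathbf S\hat\sY-g=\mathbf S(\hat\sY-\sY)+(I-\mathbf S)(\hat g-g)-(I-\mathbf S)\hat g+\mathbf S\varepsilon.
\]
Since $\mathbf K\mathbf 1=0$, we have $0\preceq\mathbf S\preceq I$. By Theorem \ref{thm:main}, the first two terms have root mean square norm at most $22\delta_2$ and $22\beta\delta_1$. The matrix $I-\mathbf S$ annihilates constants and acts as $n\lambda(\mathbf K+n\lambda I)^{-1}$ on centered vectors. Hence
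\[
\|(I-\mathbf S)\hat g\|_n^2\le\frac{\beta^2}{n}\max_{x\ge0}\frac{(n\lambda)^2x}{(x+n\lambda)^2}=\frac{\lambda\beta^2}{4}.
\]
The errors $\varepsilon_i$ are independent, centered and independent of $\mathbf S$. By Theorem \ref{thm:main},
\[
\E\|\varepsilon_i\|^2\le\inf_{\mu\in\cL(\R^{d_2})}\E\|\psi\nu_{2i}-\psi\mu\|^2\le22^2\sigma^2.
\]
So $\E\|\mathbf S\varepsilon\|_n^2\le22^2\sigma^2\,\E\tr(\mathbf S^2)/n$, and the triangle inequality gives the first assertion.

Finally, $x^2/(x+n\lambda)^2\le x/(4n\lambda)$ implies $\tr\mathbf S^2\le1+\tr\mathbf K/(4n\lambda)$. Theorem \ref{thm:main} gives $\E\tr\mathbf K/n\le22^2(\tau+\delta_1)^2$, which proves the second assertion.
\end{proof}

\end{document}
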